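# A Short Proof of the Bias-Variance Tradeoff for Equivariant Maps on a Fixed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a least-squares estimator over a group of node permutations lowers its variance, and biases it when the target lacks that symmetry. The main theorem of Huang, Levie and Villar gives the net effect exactly. Its proof decomposes a function space and imports the variance term from a theorem of Elesedy and Zaidi, which rests on the mean of an inverse Wishart matrix. We give a self-contained proof of about a page. One inner product, one scalar integral and a change of sign show that the entries of the estimation error are centered, uncorrelated and of equal variance. The group only permutes these entries, so the theorem follows by counting fixed points. The argument does not use that group averaging is a projection, and it extends to every linear post-processing of the estimator.

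## 1 Introduction

Many learning problems concern signals on a single graph, such as a road network or a human skeleton. A model for such signals can be made equivariant to a group $\mathcal G$ of node permutations. A larger group removes more noise from the fitted model, but it may also remove part of the target. Huang, Levie and Villar [1, Theorem 2] quantified this tradeoff for linear regression with Gaussian inputs. They showed that symmetrizing the least-squares estimator lowers the expected risk by a multiple of the number of parameters removed, minus a multiple of the squared asymmetry of the target.

This paper gives a simpler proof of their formula. The idea is to work with individual entries of the error matrix $Z=\hat\Theta-\Theta$. These entries are centered and uncorrelated, with a common variance $v$. Hence, for any permutation $T$ of the entries,

$$
\mathbb E\langle Z,TZ\rangle=v\cdot\#\{\text{positions fixed by }T\}. \tag{1}
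$$

The characters in the formula are exactly such fixed-point counts. Our contributions are as follows.

1. We prove the theorem of [1] at full strength: for every subgroup, all feature dimensions, non-Gaussian noise and the whole stated range of sample sizes. The proof quotes no result on equivariant learning, random matrices or representations. (See Section 3 for the statements and Appendix A.1 for the entire proof.)
2. We observe that the same computation covers any linear post-processing, including those that break the symmetry. (See Section 4.)

### 1.1 Related Work

**Generalization of Equivariant Linear Models.** Elesedy and Zaidi [2, Theorem 13] computed the risk gap when the target has the imposed symmetry; see also [3]. The proof in [1] builds on three of their results. Their orthogonal decomposition of $L^2$ [2, Lemma 1] splits the gap into a mismatch term and a constraint term [1, Lemma 1]. Both terms are expanded using [2, Proposition 11]. The variance term is then quoted from [2, Theorem 13], whose proof in turn quotes the inverse Wishart mean. Later work treats neighboring problems. Lawrence et al. [4] allow general input covariance for scalar invariant targets, and Mohammad et al. [5] study constrained least squares for cyclic groups.

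**Group Averaging.** The closest recent argument is that of Nembé [6], for covariance estimation. He shows that averaging is an orthogonal projection and derives a Pythagorean risk identity [6, Proposition 4.2, Theorem 4.3]. He also writes the remaining variance as an average of covariances along the group [6, Theorem 4.7]. Our equation (7) uses the same expansion, and (1) evaluates it.

The shortest route to the theorem that we can assemble from these works has four ingredients: the Pythagorean identity, the inverse-Gram-matrix formula for least squares, the inverse Wishart mean, and the trace of the projection. Our proof drops the first, since the error is centered. It obtains what the second and third provide from a single row of the error, without forming a matrix inverse. The fourth becomes a count of fixed points.

**Least Squares with Gaussian Design.** The individual devices we use are classical. Isolating a coefficient by projecting away the other regressors is due to Frisch and Waugh [7] and Lovell [8]. The chi-square law of the resulting residual underlies the textbook derivation of the inverse Wishart mean [9, Section 3.2]. The same residuals appear in the negative second moment identity of Tao and Vu [10]. Invariance arguments for such moments are used by Cook and Forzani [11]. In particular, the statement of Lemma 1 below is known, and its trace gives the prediction error formula of Breiman and Freedman [12]. Our contribution is the short route from first principles to the theorem.

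## 2 Problem Setup: Linear Regression on a Fixed Graph

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|$ for the Euclidean norm.

**Graph Signals and Learning Task.** Fix a graph $G$ with $N$ nodes and automorphism group $\mathcal A_G$. Input signals in $\mathbb R^{N\times d}$ and output signals in $\mathbb R^{N\times k}$ are flattened to vectors of lengths

$$
p=Nd,\qquad q=Nk.
$$

A matrix $W\in\mathbb R^{p\times q}$ defines the predictor $f_W(x)=W^\top x$. As in [1], the data satisfy

$$
Y=\Theta^\top X+\xi,\qquad X\sim\mathcal N(0,\sigma_X^2I_p),\qquad \mathbb E\xi=0,\qquad \mathbb E[\xi\xi^\top]=\sigma_\xi^2I_q, \tag{2}
$$

where $\sigma_X>0$, $\sigma_\xi<\infty$, and $\xi$ is independent of $X$. Given $n$ independent copies $(X_i,Y_i)$, the least-squares estimator $\hat\Theta$ minimizes $\sum_i\|Y_i-W^\top X_i\|^2$ over $W$.

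**Equivariance.** A subgroup $\mathcal G\le\mathcal S_N$ permutes the nodes. It therefore acts on $\mathbb R^p$ and $\mathbb R^q$ by permutation matrices $\phi(g)$ and $\psi(g)$, and on $\mathbb R^{p\times q}$ by $T_gW=\phi(g)W\psi(g^{-1})$. The equivariant version of $W$ and its remainder are

$$
\Psi_{\mathcal G}(W)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}T_gW,\qquad \Psi_{\mathcal G}^\perp(W)=W-\Psi_{\mathcal G}(W).
$$

The characters $\chi_\phi(g)=\operatorname{tr}\phi(g)$ and $\chi_\psi(g)=\operatorname{tr}\psi(g)$ count the input and output coordinates fixed by $g$. Their inner product over $\mathcal G$ is

$$
(\chi_\psi\mid\chi_\phi)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\chi_\psi(g)\chi_\phi(g).
$$

Since $\mathcal G$ is finite, these averages are the Haar integrals of [1].

**Risk Gap.** For a test pair $(X,Y)$ independent of the training data, put

$$
\Delta(f,f')=\mathbb E_{X,Y}\|Y-f(X)\|^2-\mathbb E_{X,Y}\|Y-f'(X)\|^2 .
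$$

In $\mathbb E[\Delta]$, the outer expectation is over the training data.

## 3 Generalization under Group Averaging

We first describe the error of least squares, with no group present. The proofs for this section are in Appendix A.1.

**Lemma 1 (Uncorrelated Errors).** *Assume (2) and $n>p+1$. The entries of $Z=\hat\Theta-\Theta$ have mean zero, are pairwise uncorrelated, and have variance*

$$
v=\frac{\sigma_\xi^2}{\sigma_X^2\,(n-p-1)}.
$$

Counting fixed points then gives the theorem.

**Theorem 2 (Bias-Variance Tradeoff; [1, Theorem 2]).** *Assume (2) and $n>Nd+1$. For every $\Theta\in\mathbb R^{Nd\times Nk}$ and every $\mathcal G\le\mathcal S_N$,*

$$
\mathbb E\Big[\Delta\big(f_{\hat\Theta},f_{\Psi_{\mathcal G}(\hat\Theta)}\big)\Big]
=\underbrace{-\,\sigma_X^2\,\|\Psi_{\mathcal G}^\perp(\Theta)\|_F^2}_{\text{bias}}
+\underbrace{\sigma_\xi^2\,\frac{N^2dk-(\chi_\psi\mid\chi_\phi)}{n-Nd-1}}_{\text{variance}} .
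$$

The statement in [1] also assumes that $f_\Theta$ is $\mathcal A_G$-equivariant. That assumption makes the bias vanish for $\mathcal G\le\mathcal A_G$, but the identity does not need it.

Lemma 1 gives the variance term a concrete meaning. The map $\Psi_{\mathcal G}$ replaces each entry of a matrix by the mean over its orbit, which is the weight tying of [13]. On an orbit of size $s$, the $s$ errors of variance $v$ become $s$ copies of a mean of variance $v/s$. The orbit's total variance thus falls from $sv$ to $v$. By Burnside's lemma, the number of orbits is $(\chi_\psi\mid\chi_\phi)$.

**Example 3.1.** Split the nodes into $M$ clusters, each of size at least two, and let $\mathcal G$ consist of all permutations within clusters. Ordered pairs of nodes form $M^2+M$ orbits: two inside each cluster, and one for each ordered pair of distinct clusters. The variance term is therefore $\sigma_\xi^2\,dk\,(N^2-M^2-M)/(n-Nd-1)$.

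## 4 Generalization under Approximate and Broken Symmetries

Lemma 1 applies equally when $\Psi_{\mathcal G}$ is replaced by any linear map $L$ on $\mathbb R^{p\times q}$. Let $\|L\|_{\mathrm{HS}}^2$ denote the sum of the squared entries of the $pq\times pq$ matrix of $L$. The proofs for this section are in Appendix A.2.

**Corollary 3 (Risk Gap of Linear Post-Processing).** *Assume (2) and $n>p+1$. For every deterministic linear map $L:\mathbb R^{p\times q}\to\mathbb R^{p\times q}$,*

$$
\mathbb E\big[\Delta(f_{\hat\Theta},f_{L\hat\Theta})\big]
=-\sigma_X^2\|\Theta-L\Theta\|_F^2+\sigma_\xi^2\,\frac{pq-\|L\|_{\mathrm{HS}}^2}{n-p-1}.
$$

**Example 4.1.** Average over $\mathcal G$, and then set to zero all entries outside a set $S$ of positions, such as those that join adjacent nodes. This is a post-training analogue of the locality constraint in [1]. Here $\|L\|_{\mathrm{HS}}^2=\sum_{u\in S}1/|O(u)|$, where $O(u)$ is the orbit of the position $u$.

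In [1, Section 4], the group is induced by a coarsening of $G$ with error $\epsilon$. The target is assumed to lie within $L^2$ distance $\kappa=\kappa(\epsilon)$ of its equivariant version. This assumption bounds the bias directly.

**Corollary 4 (Risk Gap for Approximately Equivariant Targets).** *In Theorem 2, denote the variance term by $V$. If $\mathbb E\|f_\Theta(X)-f_{\Psi_{\mathcal G}(\Theta)}(X)\|^2\le\kappa^2$, then the expected risk gap is at least $V-\kappa^2$.*

When $\kappa\le2\sqrt V$, this implies the bound $V-2\kappa\sqrt V$ of [1, Corollary 4]. That bound needs some such restriction. It tends to zero as $n\to\infty$, whereas the exact gap has a negative limit whenever $\Psi_{\mathcal G}^\perp(\Theta)\ne0$.

## 5 Discussion

The proof traces each part of the formula to one source. The bias separates from the variance because the error is centered. The numerator counts the entries that a group element moves, on average. The denominator comes from the inverse squared length of a Gaussian vector in dimension $n-Nd+1$.

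Apart from ensuring full rank, Gaussianity is needed only for that last computation, since the decorrelation step uses only sign symmetry. Like [1], we treat the underparameterized regime. For $n<Nd$ the minimum-norm estimator is biased, and Lemma 1 does not apply.

## Appendix A: Proofs

### A.1 Proofs of Generalization under Group Averaging

**Proof of Lemma 1.** Stack the training inputs and noise vectors as the rows of $\mathbf X\in\mathbb R^{n\times p}$ and $\boldsymbol\xi\in\mathbb R^{n\times q}$. The columns $x_1,\dots,x_p$ of $\mathbf X$ are independent $\mathcal N(0,\sigma_X^2I_n)$ vectors. They are almost surely linearly independent, because a proper subspace has Gaussian measure zero. Thus $Z$ is the unique minimizer of $\|\boldsymbol\xi-\mathbf XZ\|_F$, and the columns of $\boldsymbol\xi-\mathbf XZ$ are orthogonal to $x_1,\dots,x_p$.

*Within a row.* Fix $a$, and let $z_a^\top$ be row $a$ of $Z$. Let $H$ be the orthogonal complement of $\{x_c:c\ne a\}$, which has dimension $m=n-p+1\ge3$. Let $r\neq0$ be the orthogonal projection of $x_a$ onto $H$.

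The vector $r$ lies in the span of $x_1,\dots,x_p$, so $r^\top\boldsymbol\xi=r^\top\mathbf XZ$. Since $r^\top x_a=\|r\|^2$ and $r^\top x_c=0$ for $c\ne a$, this reads

$$
z_a=\frac1{\|r\|^2}\sum_{i=1}^n r_i\,\xi_i,
\qquad\text{whence}\qquad
\mathbb E\big[z_az_a^\top\mid\mathbf X\big]=\frac{\sigma_\xi^2}{\|r\|^2}\,I_q . \tag{3}
$$

The second identity holds because the $\xi_i$ are centered, have covariance $\sigma_\xi^2I_q$, and are independent of each other and of $\mathbf X$.

Given the columns $x_c$ with $c\ne a$, the coordinates of $r$ in an orthonormal basis of $H$ are $m$ independent $\mathcal N(0,\sigma_X^2)$ variables. Each such variable $w$ satisfies $\mathbb Ee^{-tw^2}=(1+2\sigma_X^2t)^{-1/2}$ for $t\ge0$. By Tonelli's theorem,

$$
\mathbb E\frac1{\|r\|^2}=\int_0^\infty\mathbb Ee^{-t\|r\|^2}\,dt=\int_0^\infty(1+2\sigma_X^2t)^{-m/2}\,dt=\frac1{\sigma_X^2(m-2)} . \tag{4}
$$

Since $m-2=n-p-1$, equations (3) and (4) give $\mathbb E[z_az_a^\top]=vI_q$. In particular, all entries of $Z$ are square integrable.

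*Between rows.* Replace $x_a$ by $-x_a$, keeping the other columns and $\boldsymbol\xi$ fixed. This preserves the law of $(\mathbf X,\boldsymbol\xi)$. It negates row $a$ of the minimizer $Z$ and leaves the other rows unchanged. Hence $\mathbb Ez_a=0$, and $\mathbb E[z_az_c^\top]=0$ for $c\ne a$. ∎

**Proof of Theorem 2.** By (2), every fixed $W$ has risk

$$
\mathbb E_{X,Y}\|Y-W^\top X\|^2=\sigma_X^2\|W-\Theta\|_F^2+q\sigma_\xi^2 . \tag{5}
$$

Apply this to $\hat\Theta$ and to $\Psi_{\mathcal G}(\hat\Theta)$. By linearity, $\Psi_{\mathcal G}(\hat\Theta)-\Theta=\Psi_{\mathcal G}(Z)-\Psi_{\mathcal G}^\perp(\Theta)$. The first term has mean zero and the second is deterministic, so

$$
\mathbb E[\Delta]=\sigma_X^2\Big(\mathbb E\|Z\|_F^2-\mathbb E\|\Psi_{\mathcal G}(Z)\|_F^2-\|\Psi_{\mathcal G}^\perp(\Theta)\|_F^2\Big). \tag{6}
$$

By Lemma 1, the expected product of two entries of $Z$ is $v$ if their positions coincide, and zero otherwise. This gives $\mathbb E\|Z\|_F^2=pq\,v$ and also (1).

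The map $T_g$ permutes the positions of a matrix. It fixes $(a,b)$ exactly when $\phi(g)$ fixes $a$ and $\psi(g)$ fixes $b$, so it has $\chi_\phi(g)\chi_\psi(g)$ fixed positions. Using $\langle T_gZ,T_hZ\rangle=\langle Z,T_{g^{-1}h}Z\rangle$ and then (1),

$$
\mathbb E\|\Psi_{\mathcal G}(Z)\|_F^2
=\frac1{|\mathcal G|^2}\sum_{g,h\in\mathcal G}\mathbb E\langle Z,T_{g^{-1}h}Z\rangle
=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\mathbb E\langle Z,T_gZ\rangle
=v\,(\chi_\psi\mid\chi_\phi). \tag{7}
$$

Substituting into (6), with $pq=N^2dk$ and $\sigma_X^2v=\sigma_\xi^2/(n-Nd-1)$, gives the theorem. ∎

### A.2 Proofs of Generalization under Approximate and Broken Symmetries

**Proof of Corollary 3.** The only property of $\Psi_{\mathcal G}$ used in (6) was linearity. So (6) holds with $LZ$ and $\Theta-L\Theta$ in place of $\Psi_{\mathcal G}(Z)$ and $\Psi_{\mathcal G}^\perp(\Theta)$. Indexing positions by $u$ and $u'$, Lemma 1 gives

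$$
\mathbb E\|LZ\|_F^2=\sum_u\mathbb E\Big(\sum_{u'}L_{uu'}Z_{u'}\Big)^2=v\sum_{u,u'}L_{uu'}^2=v\,\|L\|_{\mathrm{HS}}^2 .
$$

Together with $\mathbb E\|Z\|_F^2=pq\,v$, this proves the claim. ∎

**Proof of Corollary 4.** Since $\mathbb E[XX^\top]=\sigma_X^2I_p$, the hypothesis says that $\sigma_X^2\|\Psi_{\mathcal G}^\perp(\Theta)\|_F^2\le\kappa^2$. The bound now follows from Theorem 2. ∎
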